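\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ext}{\mathrm{ext}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\dv}{div}

\title{\bf Controllability with Modulated Dissipation --\\
Russell's Principle for Closure Relations}
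\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closing a port of a controllable port-Hamiltonian system by a resistive
relation can destroy controllability. We show that an arbitrarily small,
smooth variation of the resistance in time repairs this, provided that the
diagonal block $A_{11}$ of the larger system is bounded. Approximate
controllability then passes to the dissipative system, and exact
controllability turns into null controllability in any time. One modulation,
written as a function of the remaining time, serves for all such systems and
all positive definite resistances. No real-analytic modulation of the same
form does so. As an application, consider a heat equation on a smooth bounded
domain, with a bounded measurable, symmetric, uniformly elliptic conductivity
and an arbitrary bounded nonlocal term, both independent of time. It becomes
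null controllable from any given open set once a small, smooth,
time-dependent viscosity is added, and this viscosity does not depend on the
coefficients.
\end{abstract}

\section{Introduction}

Controllability of a dissipative equation can sometimes be read off from a
conservative one. The classical instance is Russell's principle
\cite{Russell}: if a wave equation is exactly controllable, then the heat
equation with the same spatial operator is null controllable in any time.
Abstract and quantitative versions are obtained by transmutation
\cite{Miller,EZ}. These arguments rely on the two equations sharing their
spatial operator.
\smallskip

Port-Hamiltonian modelling pairs conservative and dissipative systems in a
more general way. One starts from an extended generator
$\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&0\end{smallmatrix}\right]$ and
replaces the second energy storage by a resistance $R$. This \emph{closure
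relation} produces the generator $A_{11}+A_{12}RA_{21}$. Its well-posedness is
treated in \cite{ZLM,SZ} and its stability in \cite{GJMWZ}. Gl\"uck, Hastir,
Jacob and Wagener \cite{GHJW} asked whether approximate controllability
survives the closure. They proved that it does if $A_{11}=0$ and $R$ is built
into the extended system, and gave counterexamples when either condition is
dropped.
\smallskip

In this article we let the resistance depend on time. We first show that
constant or real-analytic adjustments do not suffice for null controllability.
Our main result, Theorem~\ref{thm:main}, says that smooth ones do. We
construct scalar functions $\rho_1,\rho_2$, arbitrarily small in $C^\infty$,
such that the resistance
\[
 (1+\rho_1(T-t))\,R+\rho_2(T-t)\,I
\]
has the following effect on every system with bounded $A_{11}$ and every
positive definite $R$. Approximate controllability of the extended system
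implies approximate controllability of the closed system in time $T$, and exact
controllability implies null controllability in time $T$. No compactness or
spectral assumption is made, the input space may be infinite-dimensional, and a
class of unbounded admissible control operators is allowed.
\smallskip

Since $R$ is arbitrary, the wave equation and the heat equation need no longer
have the same principal part. We may therefore choose the wave speed to suit
the control region. This gives null controllability, from any open subset of a
smooth bounded domain in any dimension, for heat equations with measurable
conductivity and nonlocal lower-order terms, after a small smooth
time-dependent viscosity has been added (Corollary~\ref{cor:heat}). Without the
added term, null controllability is known for Lipschitz conductivities
\cite{FI,BM} and for measurable ones in dimension one \cite{AE}, but it fails
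for some H\"older continuous ones in dimension three \cite{Filonov}. The
results for nonlocal terms \cite{FCLZ,Olive} need hypotheses on the kernel, and
in any case a unique continuation property of the adjoint eigenfunctions.
\smallskip

That time dependence can help is an old idea. It underlies Sussmann's universal
inputs for finite-dimensional analytic systems \cite{Sussmann} and Coron's
return method \cite{Coron}. It also appears in rank criteria for heat
equations coupled by time-dependent matrices \cite{ABDG,ALL}. Our proof uses
three further known tools: propagation of smallness for outputs that are
analytic in time, as in \cite{AEWZ}, the almost monotonicity of the Dirichlet
quotient \cite{BT}, and the Lebeau--Robbiano balance between observation cost
and dissipation \cite{LR}. The new ingredient is a resistance that is nearly
constant in real time, but whose multivalued continuation to complex time
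reproduces the extended system.
\smallskip

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:conj} recalls
the conjecture of \cite{GHJW}. The two counterexamples are in
Section~\ref{sec:counter}, the main theorem is in Section~\ref{sec:main}, and
the heat equation is treated in Section~\ref{sec:example}.
Section~\ref{sec:concl} lists what remains open. The estimate in complex time
on which the main theorem rests is proved in the appendix.

\section{Setting}\label{sec:setting}

Let $X_1,X_2,U$ be separable complex Hilbert spaces. The \emph{extended system}
is
\begin{equation}\label{eq:ext}
 \dot x=A_\ext x+B_\ext u,\qquad
 A_\ext=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&0\end{bmatrix},\quad
 B_\ext=\begin{bmatrix}B\\0\end{bmatrix}.
\end{equation}
Throughout, we make two assumptions.
\begin{itemize}
\item[(H1)] $D:=A_{21}$ is closed and densely defined from $X_1$ to $X_2$,
$A_{12}=-D^*$, and $A_{11}\in\cL(X_1)$.
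\item[(H2)] $B\in\cL(U,V^*)$, where $V:=\mathcal D(D)$ carries the graph norm
and $V\subset X_1\subset V^*$, and $B_\ext$ is an admissible control operator
for $A_\ext$ in the sense of \cite{TW}.
\end{itemize}
By (H1), $A_\ext$ is a bounded perturbation of a skew-adjoint operator, so it
generates a group with $\|e^{tA_\ext}\|\le e^{|t|\|A_{11}\|}$. The
port-Hamiltonian case is that of a dissipative $A_{11}$, but we shall not use
dissipativity. Assumption (H2) holds for every $B\in\cL(U,X_1)$. We write
\[
 K:=A_{11}^*,\qquad C:=B^*\in\cL(V,U),\qquad L:=D^*D\in\cL(V,V^*),\qquad
 \beta:=4\|K\|+2 .
\]

Only the first component of \eqref{eq:ext} has to be controllable.

\begin{definition}
Let $\Phi_tu$ be the first component of the solution of \eqref{eq:ext} at time
$t$, for $x(0)=0$ and $u\in\mathrm L^2(0,t;U)$. The extended system is
\emph{approximately controllable in $X_1$} if $\bigcup_{t>0}\ran\Phi_t$ is
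dense in $X_1$. It is \emph{exactly controllable in $X_1$} if $\ran\Phi_t=X_1$
for some $t>0$.
\end{definition}

For $v\in X_1$ let $y_v(t):=B_\ext^*e^{tA_\ext^*}(v,0)$. By admissibility,
$v\mapsto e^{-(\beta-1)t}y_v$ is bounded from $X_1$ to
$\mathrm L^2(0,\infty;U)$. By duality, approximate controllability in $X_1$
means that $y_v=0$ only for $v=0$. Exact controllability in $X_1$ means that
$\|v\|\le c\|y_v\|_{\mathrm L^2(0,t)}$ for some $c,t>0$ and all $v$.

An operator $R\in\cL(X_2)$ is \emph{positive definite} if $R=R^*\ge cI$ for
some $c>0$. Given a smooth family $\cR(t)$, $t\in[0,T]$, of such operators and
$A_0\in\cL(X_1,V^*)$, we consider the \emph{closed system}
\begin{equation}\label{eq:closed}
 \dot x_1(t)=\bigl(A_0+A_{12}\cR(t)A_{21}\bigr)x_1(t)+Bu(t).
\end{equation}
For $A_0=A_{11}$, this system results from \eqref{eq:ext} when the effort and
the flow at the second port are tied by $e_2=\cR(t)f_2$. Solutions are
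variational: by Lions' theorem \cite[Chap.~3]{LM}, they exist and are unique in
$\mathrm L^2(0,T;V)\cap\mathrm H^1(0,T;V^*)\subset C([0,T];X_1)$. The adjoint
equation, in reversed time, is
\begin{equation}\label{eq:adj}
 \dot z(s)=\bigl(A_0^*-D^*\cR(T-s)D\bigr)z(s).
\end{equation}
System \eqref{eq:closed} is approximately controllable in time $T$ if and only
if $Cz=0$ on $(0,T)$ forces $z(0)=0$. It is \emph{null controllable in time $T$
with cost $c$}, that is, every $x_1(0)$ can be steered to $x_1(T)=0$ with
$\|u\|_{\mathrm L^2}\le c\|x_1(0)\|$, if and only if all solutions of
\eqref{eq:adj} satisfy
\begin{equation}\label{eq:obs}
 \|z(T)\|\le c\,\|Cz\|_{\mathrm L^2(0,T;U)} .
\end{equation}

The letter $M$ denotes constants that may change from line to line. They may
depend on the system, on $R$ and on $A_0$, but not on the solution or on the
indices $n$, $k$, $j$ used below.

\section{The conjecture}\label{sec:conj}

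The conjecture examined in \cite{GHJW} states that approximate controllability
of \eqref{eq:ext} implies that of \eqref{eq:closed}, for $A_0=A_{11}$ and
constant $\cR(t)=R$. It is refuted there by two finite-dimensional systems, one
with $A_{11}\ne0$ and $R=I$, the other with $A_{11}=0$ and $R\ne I$.

The link between the two systems is visible in the Laplace transform of $y_v$.
Solving $(\zeta-A_\ext^*)x=(v,0)$ gives
\begin{equation}\label{eq:laplace}
 \widehat y_v(\zeta)=C\bigl(\zeta-K+\zeta^{-1}L\bigr)^{-1}v,\qquad
 \|\widehat y_v(\zeta)\|\le M\|v\|\qquad(\re\zeta=\beta).
\end{equation}
Thus, at the frequency $\zeta$, the storage element acts like the complex
resistance $\zeta^{-1}I$. A hypothesis on the extended system concerns all of
these resistances, whereas a constant closure relation uses only $R$. Suppose,
however, that $\cR$ is analytic on a short time interval. Then the output of
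\eqref{eq:adj} on that interval determines the output along continuations of
$\cR$ to complex time, and there $\cR$ may be far from $R$. We shall make this
observation quantitative.

\section{Counterexamples for constant and analytic dissipation}
\label{sec:counter}

In both examples $X_1=X_2=\bigoplus_{n\ge1}(Y_n\times Y_n)$ with
finite-dimensional $Y_n$, $U=\bigoplus_nY_n$ and $Bu=(0,u)$. All operators are
block diagonal, $A_\ext$ is skew-adjoint with compact resolvent, and
$A_0=A_{11}$. In the first example, no constant strength of the dissipation
gives null controllability.

\begin{example}\label{ex:const}
Let $Y_n=\mathbb C^{n^2}$, and let $S$ be the shift $(Sv)_l=v_{l+1}$, with last
entry zero. On the $n$th block put
\[
 A_{11}=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad
 L=\begin{bmatrix}n^2&\epsilon nS^*\\\epsilon nS&n^2\end{bmatrix},\qquad
 D=L^{1/2}.
\]
For $\epsilon=0$, the $n$th block of $A_\ext$ has the four eigenvalues
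$\ii\bigl(\pm\frac12\pm(n^2+\frac14)^{1/2}\bigr)$, which are at least $1$
apart. Its eigenvectors satisfy $\|B_\ext^*x\|^2\ge\|x\|^2/10$. Ingham's
inequality, applied to each block, shows that \eqref{eq:ext} is exactly
controllable. As $\|D-n\|\le\epsilon$ on each block, this remains true for a
small $\epsilon>0$, which we fix.

Let $\cR(t)=rI$ with any $r>0$, and let $v_l=(-r\epsilon n)^{-l}$ for
$0\le l<n^2$. Then $z_0=(v,0)$ satisfies $\|z_0\|\ge1$, $Cz_0=0$ and
\[
 \|(K-rL+rn^2)z_0\|=\|v+r\epsilon nSv\|=(r\epsilon n)^{1-n^2}.
\]
The semigroup is contractive, so the solution of \eqref{eq:adj} differs from
$e^{-rn^2s}z_0$ by at most $s(r\epsilon n)^{1-n^2}$. This error is
$o(e^{-rn^2T})$ as $n\to\infty$. Hence \eqref{eq:obs} fails for every $r>0$ and
every $T>0$.
\end{example}

The second example defeats any analytic modulation that is prescribed in
advance.

\begin{example}\label{ex:analytic}
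Let $0<\epsilon\le1$, and let $\rho$ be holomorphic and bounded on
$\{|s|<2\epsilon\}$ and nonnegative on $[0,\epsilon]$. Let $Y_n$ have the
orthonormal basis $e_0,\dots,e_m$ with $m=\lfloor\epsilon^2n^2\rfloor$. Put
$ae_l=\sqrt l\,e_{l-1}$, so that $\|a\|\le\epsilon n$. Take $A_{11}=0$, and
define $D$ and $R$ on the $n$th block by
\[
 D=\begin{bmatrix}n&\frac12\\\frac12&n\end{bmatrix},\qquad
 DRD=\begin{bmatrix}\Lambda n^2+n(a+a^*)&G^*\\G&\Lambda n^2\end{bmatrix},
 \qquad G=-n\rho(-a/n).
\]
For a large constant $\Lambda$, the operator $R$ is bounded and positive
definite. The blocks of $A_\ext$ have the eigenvalues $\pm\ii(n\pm\frac12)$, and
\eqref{eq:ext} is exactly controllable by the same argument as before.

Let $\cR(t)=R+\rho(T-t)I$ with $T\le\epsilon$, and consider
$c(s)=\sum_{l\le m}(-sn)^le_l/\sqrt{l!}$. We have $\dot c=-na^*c$. For large
$n$ and $0\le s\le T$,
\[
 \|(a/n+s)c(s)\|=s\,(sn)^m/\sqrt{m!}\le(2T/\epsilon)^m .
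\]
Dividing $\rho(\cdot)-\rho(s)$ by $(\cdot-s)$, we also get
$\|(G+n\rho(s))c(s)\|\le Mn(2T/\epsilon)^m$. Define $\varphi$ by $\varphi(0)=1$
and $\dot\varphi=-\bigl((\Lambda-s)n^2+\rho(s)(n^2+\frac14)\bigr)\varphi$. Then
$\varphi(s)(c(s),0)$ has zero output and norm at least $e^{-MTn^2}$. It solves
\eqref{eq:adj} up to a residual of norm at most $Mn^2(2T/\epsilon)^m$, where
$M$ does not depend on $T$. If $T$ is small, this residual is $o(e^{-MTn^2})$.
Hence \eqref{eq:obs} fails for all small $T>0$.

An analytic change of time reduces $(1+\rho_1(T-t))R+\rho_2(T-t)I$ to this case
if $\rho_1>-1$ and $\rho_2\ge0$ are analytic near $0$.
\end{example}

\section{The case of smoothly modulated dissipation}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$ and $n_0\in\mathbb N$. There are real functions
$\rho_1,\rho_2,\rho\in C^\infty(\mathbb R)$, supported in $[0,\varepsilon]$, of
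$C^{n_0}$-norm at most $\varepsilon$ and with $\rho_2,\rho\ge0$, that have the
following property. Take any extended system satisfying {\rm(H1)} and
{\rm(H2)}, any positive definite $R$ and any $T>0$. Consider \eqref{eq:closed}
in either of the cases
\begin{itemize}
\item[\rm(a)] $A_0=A_{11}$ and $\cR(t)=(1+\rho_1(T-t))R+\rho_2(T-t)I$;
\item[\rm(b)] $A_{11}=0$, $A_0\in\cL(X_1,V^*)$ is arbitrary, and
$\cR(t)=R+\rho(T-t)I$.
\end{itemize}
Then the following holds.
\begin{enumerate}
\item If \eqref{eq:ext} is approximately controllable in $X_1$, then
\eqref{eq:closed} is approximately controllable in time $T$.
\item If \eqref{eq:ext} is exactly controllable in $X_1$, then
\eqref{eq:closed} is null controllable in time $T$. For $T\le1$ the cost is at
most $\exp(MT^{-19})$, with $M$ independent of $T$.
\end{enumerate}
\end{theorem}

We first construct the modulation. It consists of a sequence of short pulses
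that accumulate at the final time. For a large integer $k$ put
\begin{equation}\label{eq:scales}
 \omega=e^{k^5},\quad q=e^{k^4},\quad \ell=\omega^{-7/4},\quad
 \delta=\ell/q,\quad d=\ell/q^2,\quad \ell'=\ell+\omega^{-3},\quad
 t_k=\omega^{-1/10}.
\end{equation}
The index $k$ is omitted unless several values of it occur. Note that every
power of $q$ is $\omega^{o(1)}$, and that $e^{-k^6}$ is eventually smaller than
every power of $1/\omega$. The $k$th pulse is made of two holomorphic functions
$b$ and $\alpha$.

\smallskip
\emph{The function $b$} switches the given resistance off. For $\re\tau>0$ let
\[
 b(\tau)=\tfrac12\erfc\bigl(k^{-1}\log(\tau/\delta)\bigr),\qquad
 \erfc(\sigma)=\tfrac2{\sqrt\pi}\int_\sigma^\infty e^{-s^2}\,ds .
\]
On $(0,\infty)$ it decreases from $1$ to $0$. We have
$|\erfc(x+\ii y)|\le e^{y^2-x^2}$ for $x\ge0$, and
$\erfc(\sigma)+\erfc(-\sigma)=2$. In our case $|y|\le\pi/(2k)$. This gives
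\begin{equation}\label{eq:b}
\begin{aligned}
 |b(\tau)-b(|\tau|)|&\le2/k,\\
 |1-b(\tau)|&\le e^{-k^{-2}\log^2(|\tau|/\delta)}
 \le e^{-k^6}(|\tau|/d)^{2k^2}&&\text{if }|\tau|\le\delta,\\
 |b(\tau)|&\le e^{-k^6}&&\text{if }|\tau|\ge\ell .
\end{aligned}
\end{equation}

\emph{The function $\alpha$} will multiply $K$, and it takes many different
values on its different branches. Let $\nu_1,\dots,\nu_m$ be the numbers
\begin{equation}\label{eq:nodes}
 2^a e^{2\pi\ii l/k^6},\qquad a,l\in\mathbb N_0,\quad 2^a\le2q\omega,\quad
 l<k^6 .
\end{equation}
Put $\nu_{-j}=\overline{\nu_j}$ and $p_j=\ell'+3\ii j\delta$. For large $k$ we
have $m\le k^{12}$ and $|p_j-\ell|\le\ell/10$.

The equation $r^2-2\sigma r-1=0$ has a holomorphic root $r_-(\sigma)$ with
$|r_-|<1$ on $\mathbb C\setminus[-\ii,\ii]$. It also has the holomorphic root
$r_+(\sigma)=\sigma+\sqrt{1+\sigma^2}$, with $\re r_+>0$, on
$\mathbb C\setminus\{\ii y:y\in\mathbb R,\ |y|\ge1\}$. Since $2\sigma=r-1/r$,
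the two roots agree for $\re\sigma<0$. The same identity gives
$|r_-|\le1/|\sigma|$ everywhere, and $|r_+|\ge|\sigma|$ for $\re\sigma>0$. Hence
$\psi_\pm:=r_\pm/(r_\pm+2)$ satisfy $|\psi_\pm|\le1$ and
\begin{equation}\label{eq:psi}
 |\psi_-(\sigma)|\le\frac3{1+|\sigma|},\qquad
 |1-\psi_+(\sigma)|\le\frac3{1+|\sigma|}\qquad(\re\sigma>0).
\end{equation}
Define
\[
 \alpha(\tau)=\sum_{0<|j|\le m}\nu_j\,\psi_-\Bigl(\frac{\tau-p_j}\delta\Bigr),
 \qquad\re\tau<\ell' .
\]
This function is real on the real axis. For $1\le j\le m$, let $\alpha_j$ be the
same sum with $\psi_-$ replaced by $\psi_+$ in the $j$th term. Then $\alpha_j$
is a holomorphic extension of $\alpha$ to
$\{\re\tau\ne\ell'\}\cup\{|\tau-p_j|<\delta\}$. For large $k$,
\begin{equation}\label{eq:alpha}
 |\alpha_j|\le q^2\omega,\qquad
 \int_\Gamma|\alpha_j-\nu_j|\,|d\tau|\le\eta:=q^2\omega\ell=q^2\omega^{-3/4}
\end{equation}
for every segment $\Gamma$ of length at most $\omega$ that leaves $p_j$ into
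$\{\re\tau>\ell'\}$. Indeed, by \eqref{eq:psi} the integral is at most
$2m\cdot2q\omega\cdot6\delta\log(1+\omega/\delta)\le72k^{17}\omega\ell$. In
words: when $\alpha$ is continued through the gap at $p_j$, it becomes
essentially the constant $\nu_j$.

\smallskip
\emph{The modulation.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on
$(-\infty,1]$ and $0$ on $[2,\infty)$. If $k_0$ is large, the intervals
$(t_k,t_k+2d_k)$ with $k\ge k_0$ are disjoint. On the $k$th of them set
\[
 g_1(t_k+\tau)=\chi(\tau/d)\,(1-b(\tau)),\qquad
 g_2(t_k+\tau)=g_1(t_k+\tau)\,\alpha(\tau),
\]
and let $g_1=g_2=0$ elsewhere. Apply Cauchy's estimates on the disc of radius
$\tau/2$ about $\tau$, together with \eqref{eq:b} and \eqref{eq:alpha}. They
show that each pulse is smooth on $\mathbb R$, and that for $n\le2k^2$ its
$C^n$-norm is at most $c_nd^{-n}q^2\omega\,9^{k^2}e^{-k^6}$. These bounds are
summable in $k$. Thus $g_1,g_2\in C^\infty(\mathbb R)$, and both tend to zero
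in $C^\infty$ as $k_0\to\infty$.

We shall study the equation
\begin{equation}\label{eq:z}
 \dot z=\bigl[(1-g_1)(A_0^*-D^*RD)-g_1L+g_2K\bigr]z,\qquad t\ge0 .
\end{equation}
In case (a) let $h=1-g_1+g_2$, and in case (b) let $h=1-g_1$. The change of
time $s=\int_0^th$ turns \eqref{eq:z} into \eqref{eq:adj} if we define
\begin{equation}\label{eq:rho}
 \text{(a)}\quad\rho_1(s)=-\frac{g_2(t)}{h(t)},\quad
 \rho_2(s)=\frac{g_1(t)}{h(t)};\qquad\qquad
 \text{(b)}\quad\rho(s)=\frac{g_1(t)}{h(t)} .
\end{equation}
We fix $k_0$ so large that $\frac12\le h\le2$ and that these functions have the
support and the size required in the theorem. No property of the system has
been used so far.

For a solution of \eqref{eq:z}, put $S=(1-g_1)R+g_1I$ and, where $z\ne0$,
\[
 N=1+\langle SDz,Dz\rangle/\|z\|^2 .
\]
Lemmas~\ref{lem:hol} and~\ref{lem:N} in the appendix show that $z$ is smooth
with values in $V$ for $t>0$, and that
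\begin{equation}\label{eq:N}
 \dot N\le MN,\qquad\tfrac d{dt}\log\|z\|\le-\tfrac12N+M .
\end{equation}
The next result is the core of the argument. It converts a state that is almost
invisible during one pulse into a state that is almost invisible for the
extended system. Its proof is given in the appendix.

\begin{proposition}\label{prop:key}
There is $k_1\ge k_0$, depending on the system, $R$ and $A_0$, with the
following property. Let $k\ge k_1$, and let $z$ solve \eqref{eq:z} with
\[
 z(t_k)\ne0,\qquad N(t_k)\le\omega^2,\qquad
 \|Cz\|_{\mathrm L^2(t_k,t_k+d)}\le\exp(-\omega^{9/5})\,\|z(t_k)\| .
\]
Then there is $v\in V\setminus\{0\}$ such that
\begin{gather}
 \|v\|_V\le M\omega\|v\|,\qquad\|v\|\le M\|z(t_k)\|,\qquad
 \|v-z(t_k)\|_{V^*}\le\omega^{-1/2}\|z(t_k)\|,\label{eq:key1}\\
 \|\widehat y_v(\zeta)\|\le\omega^{-2/3}\|v\|\qquad
 \text{whenever }\re\zeta=\beta\text{ and }|\zeta|\le q\omega .\label{eq:key2}
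\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The change of time alters lengths of intervals and $\mathrm L^2$-norms by a
factor of at most $2$, and \eqref{eq:adj} is well posed. It therefore suffices
to prove the two observability properties for \eqref{eq:z} and $0<T\le1$.

Let $z$ be a solution with $z(0)\ne0$. Since $z$ lies in $\mathrm L^2(0,1;V)$
and is continuous in $X_1$, the function $N$ is integrable near $0$. By
\eqref{eq:N}, $N(t_k)\le Mt_k^{-1}\int_0^{t_k}N$ for large $k$. Therefore
\begin{equation}\label{eq:eventually}
 N(t_k)\le\omega_k^2\qquad\text{for all sufficiently large }k .
\end{equation}

\emph{Approximate controllability.} Suppose that $Cz=0$ on $(0,T)$ and
$z(0)\ne0$. By \eqref{eq:eventually}, Proposition~\ref{prop:key} provides a
vector $v_k$ for every large $k$. By \eqref{eq:key1}, these vectors are bounded
in $X_1$ and tend to $z(0)$ in $V^*$. Hence they tend to $z(0)$ weakly in
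$X_1$. From \eqref{eq:laplace} and \eqref{eq:key2} we obtain
$\widehat y_{z(0)}=0$ on the line $\re\zeta=\beta$. Thus $y_{z(0)}=0$, and
\eqref{eq:ext} is not approximately controllable in $X_1$.

\emph{Null controllability.} Let \eqref{eq:ext} be exactly controllable in
$X_1$. We claim that for large $k$ no $v\ne0$ satisfies both
$\|v\|_V\le M\omega\|v\|$ and \eqref{eq:key2}. For such a $v$ put
$f(t)=e^{-\beta t}y_v(t)$. As $(v,0)\in\mathcal D(A_\ext^*)$, admissibility
gives $\|f\|_{\mathrm L^2}\le M\|v\|$ and
$\|\dot f\|_{\mathrm L^2}\le M\omega\|v\|$. Consequently
$\|f(0)\|^2\le M\omega\|v\|^2$. Moreover,
\[
 \ii\xi\,\widehat y_v(\beta+\ii\xi)=f(0)+\int_0^\infty e^{-\ii\xi t}\dot f(t)\,dt .
\]
We use this identity for $|\xi|>q\omega/2$ and \eqref{eq:key2} for
$|\xi|\le q\omega/2$. Exact controllability and Plancherel's theorem yield
\[
 \|v\|^2\le M\int_{\mathbb R}\|\widehat y_v(\beta+\ii\xi)\|^2\,d\xi
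 \le M\bigl(q\omega^{-1/3}+q^{-1}+q^{-2}\bigr)\|v\|^2 .
\]
This is impossible for large $k$, which proves the claim. After enlarging
$k_1$, Proposition~\ref{prop:key} therefore shows that, for $k\ge k_1$,
\begin{equation}\label{eq:low}
 N(t_k)\le\omega_k^2\quad\Longrightarrow\quad
 \|z(t_k)\|\le\exp(\omega_k^{9/5})\,\|Cz\|_{\mathrm L^2(t_k,t_k+d_k)} .
\end{equation}
We may also assume that $2t_k\le t_{k-1}$ and
$\omega_k^{9/5}\le\omega_{k-1}^{37/20}$ for $k\ge k_1$.

Now let $z(T)\ne0$, so that $z$ has no zero on $[0,T]$. Let $k_2$ be the least
index $\ge k_1$ with $2t_{k_2}\le T$. Let $k$ be the least index $\ge k_2$ with
$N(t_k)\le\omega_k^2$; it exists by \eqref{eq:eventually}.

Suppose first that $k=k_2$. Then \eqref{eq:N} and \eqref{eq:low} give
$\|z(T)\|\le M\exp(\omega_{k_2}^{9/5})\|Cz\|_{\mathrm L^2(0,T)}$. Here either
$k_2=k_1$, or $\omega_{k_2}^{9/5}\le t_{k_2-1}^{-19}\le(2/T)^{19}$.

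Suppose next that $k>k_2$. Then $N(t_{k-1})>\omega_{k-1}^2$, and \eqref{eq:N}
gives $N\ge\omega_{k-1}^2/M$ on $[t_k,t_{k-1}]$. This interval has length at
least $\frac12\omega_{k-1}^{-1/10}$. By \eqref{eq:N} and \eqref{eq:low},
\[
 \|z(T)\|\le M\exp\bigl(-\omega_{k-1}^{19/10}/M+\omega_{k-1}^{37/20}\bigr)
 \|Cz\|_{\mathrm L^2(0,T)}\le M\|Cz\|_{\mathrm L^2(0,T)} .
\]
In both cases $\|z(T)\|\le\exp(MT^{-19})\|Cz\|_{\mathrm L^2(0,T)}$.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item Case (a) applies to both counterexamples of \cite{GHJW} mentioned in
Section~\ref{sec:conj}.
\item If $R$ is a multiple of $I$, then only the scalar strength of the
dissipation is modulated. In particular, the system of Example~\ref{ex:const}
is null controllable for a strength that is $C^\infty$-close to a constant,
although it is not for any constant strength.
\item The functions \eqref{eq:rho} vanish to infinite order at $0$. By
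Example~\ref{ex:analytic}, they cannot be replaced in the second assertion by
functions that are analytic at $0$.
\end{itemize}
\end{remark}

\section{Example}\label{sec:example}

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^\infty$
boundary, and let $\cO\subset\Omega$ be open and nonempty. We apply case (b) of
Theorem~\ref{thm:main}, with the function $\rho$ obtained there, to a wave
equation whose speed is adapted to $\cO$.

\begin{corollary}\label{cor:heat}
There is a positive function $a\in C^\infty(\overline\Omega)$, depending only
on $\Omega$ and $\cO$, with the following property. Let $Q$ be a bounded
measurable, real symmetric, uniformly elliptic matrix field on $\Omega$. Let
$A_0\in\cL(\mathrm L^2(\Omega),\mathrm H^{-1}(\Omega))$ and $T>0$. Then
\begin{equation}\label{eq:heat}
 \partial_tx=\dv\bigl((Q(\xi)+\rho(T-t)a(\xi)I)\nabla x\bigr)+A_0x+1_\cO u,
 \qquad x|_{\partial\Omega}=0,
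\end{equation}
is null controllable and approximately controllable in $\mathrm L^2(\Omega)$ in
time $T$.
\end{corollary}

\begin{proof}
Choose an open ball $\cO'$ whose closure lies in $\cO$. By a lemma of Fursikov
and Imanuvilov (\cite[Lem.~1.1]{FI}; see also \cite[Chap.~2]{Coron}), there is
$\phi\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, vanishes on
$\partial\Omega$, and has no critical point in
$\overline\Omega\setminus\cO'$. Choose $\lambda>0$ with
$\lambda|\nabla\phi|^2\ge1+2\|\phi''\|$ on that set, and put
$a=e^{-\lambda\phi}$. Let
\[
 X_1=U=\mathrm L^2(\Omega),\quad X_2=\mathrm L^2(\Omega)^n,\quad
 V=\mathrm H^1_0(\Omega),\quad D=\sqrt a\,\nabla,\quad A_{11}=0,\quad
 B=1_\cO,\quad R=Q/a .
\]
Then \eqref{eq:heat} is the system \eqref{eq:closed} in case (b). Moreover
$y_v=1_\cO w$, where $w$ solves $\partial_t^2w=\dv(a\nabla w)$ with Dirichlet
conditions and initial data $(v,0)$.

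We use the theorem of Bardos, Lebeau and Rauch \cite{BLR1,BLR2}. Suppose that
rays have only finite-order contact with $\partial\Omega$, and that every
generalized ray meets $\cO$ within a fixed time. Then
$\|v\|\le c\|1_\cO w\|_{\mathrm L^2((0,T_0)\times\Omega)}$ for some $c,T_0>0$.

To check these conditions, consider the rays
$\dot\xi=2a\theta$, $\dot\theta=\lambda a|\theta|^2\nabla\phi$, normalized by
$a|\theta|^2=1$. Outside $\cO'$ they satisfy
\[
 \tfrac d{dt}(\theta\cdot\nabla\phi)
 =\lambda|\nabla\phi|^2+2a\,\phi''(\theta,\theta)\ge1 .
\]
At a tangency with $\partial\Omega$ this gives $\frac{d^2}{dt^2}\phi(\xi)>0$.
So every tangency is of second order and diffractive, and there are no gliding
rays. At a transversal reflection $\theta\cdot\nabla\phi$ increases, because
$\nabla\phi$ is an inward normal. Since $\theta\cdot\nabla\phi$ is bounded,
every ray enters $\cO'$ within a fixed time. Hence \eqref{eq:ext} is exactly
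controllable in $X_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

For instance, one may take
\[
 A_0x=\dv(Wx)+cx+\int_\Omega\kappa(\cdot,\xi')x(\xi')\,d\xi'
\]
with bounded measurable $W$ and $c$ and with any
$\kappa\in\mathrm L^2(\Omega\times\Omega)$.

The corollary is false for $\rho=0$ whenever $\Omega\setminus\overline\cO$ is
nonempty. Indeed, take $v\in C_c^\infty(\Omega\setminus\overline\cO)$ with
$\|v\|=1$, $Q=I$ and $A_0^*=-\langle\cdot,v\rangle\Delta v$. Then $v$ is an
unobservable stationary solution of \eqref{eq:adj}. In dimension three the
statement for $\rho=0$ fails even with $A_0=0$: Filonov \cite{Filonov}
constructed a H\"older continuous $Q$ with a compactly supported eigenfunction,
and its support can be moved into $\Omega\setminus\overline\cO$ by scaling.

\section{Conclusion and perspectives}\label{sec:concl}

For bounded $A_{11}$, the loss of controllability under a closure relation
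disappears after an arbitrarily small smooth modulation of the resistance. The
modulation can be fixed before the system is known. With it, both the
conjecture of \cite{GHJW} and Russell's principle hold.

Our proof does not cover extended systems with unbounded $A_{11}$, such as
those behind coupled wave--heat equations. We do not know whether the profile
$a$ in Corollary~\ref{cor:heat} can be taken constant for every $\cO$; the proof
shows that it can if $\cO$ satisfies the geometric conditions above for the
Euclidean metric. Finally, the scales \eqref{eq:scales} were chosen to keep the
proof short. The resulting constants are far too large for numerical use, and
the exponent $19$ has not been optimized.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{Appendix: Continuation to complex time}

The proof of Proposition~\ref{prop:key} needs three lemmas of a standard
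nature. For $\cA(\tau)\in\cL(V,V^*)$ and a direction $\vartheta$, consider the
condition
\begin{equation}\label{eq:coercive}
 \re\langle e^{\ii\vartheta}\cA(\tau)x,x\rangle
 \le-\gamma\|x\|_V^2+\mu(\tau)\|x\|^2\qquad(x\in V),
\end{equation}
where $\gamma>0$ and $\mu\ge0$ is bounded. Suppose that it holds on a segment
$[p,\tau]$ of direction $\vartheta$. Then every solution of $w'=\cA w$ on this
segment satisfies the energy estimate
\begin{equation}\label{eq:energy}
 \|w(\tau)\|^2+2\gamma\int_p^\tau\|w\|_V^2\,|d\tau'|
 \le\exp\Bigl(2\int_p^\tau\mu\,|d\tau'|\Bigr)\|w(p)\|^2 .
\end{equation}

\begin{lemma}\label{lem:hol}
Let $\Sigma\subset\mathbb C$ be bounded, open and convex, and let
$p\in\partial\Sigma$. Let $\cA:\Sigma\to\cL(V,V^*)$ be bounded and holomorphic,
and assume \eqref{eq:coercive} with $\vartheta=\arg(\tau-p)$. Then for every
$w_0\in X_1$ there is a holomorphic $w:\Sigma\to V$ with $w'=\cA w$ whose
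restriction to each segment issuing from $p$ is the variational solution with
initial value $w_0$.

Likewise, if $\cA$ is $C^\infty$ on a real interval $[p,p']$ and satisfies
\eqref{eq:coercive} with $\vartheta=0$, then variational solutions belong to
$C^\infty((p,p');V)$.
\end{lemma}

\begin{proof}
For $\tau\in\Sigma$, let $w_\tau$ solve
$\dot w_\tau(s)=(\tau-p)\cA(p+s(\tau-p))w_\tau(s)$ on $(0,1)$ with
$w_\tau(0)=w_0$. By Lions' theorem, this problem is given by an isomorphism
from $\mathrm L^2(0,1;V)\cap\mathrm H^1(0,1;V^*)$ onto
$\mathrm L^2(0,1;V^*)\times X_1$. The isomorphism depends holomorphically on
$\tau$, and hence so does its inverse. Thus
$P(\tau)=(\tau-p)\int_0^1w_\tau$ is holomorphic with values in $V$. By
uniqueness, $P(p+s(\tau-p))=(\tau-p)\int_0^sw_\tau$. Differentiating in $s$
shows that $w=P'$ has the required properties. In the real case, replace
``holomorphic'' by ``smooth''.
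\end{proof}

\begin{lemma}\label{lem:N}
Let $S(t)=\theta(t)R+(1-\theta(t))I$, where $\theta$ is a $C^1$ function with
values in $[0,1]$. Let $w$ be a $V$-valued $C^1$ solution of
$\dot w=-D^*SDw+f$ with $\|f\|\le M\|w\|_V+\mu(t)\|w\|$. Wherever $w\ne0$, the
quotient $N=1+\langle SDw,Dw\rangle/\|w\|^2$ satisfies
\[
 \dot N\le M(1+|\dot\theta|)N+\mu^2,\qquad
 -MN-\mu\le\tfrac d{dt}\log\|w\|\le-\tfrac12N+M+\mu .
\]
\end{lemma}

\begin{proof}
The quotient $N$ is comparable to $\|w\|_V^2/\|w\|^2$. The vector
$r=D^*SDw-(N-1)w$ belongs to $X_1$ and is orthogonal to $w$. Therefore
\[
 \|w\|^2\dot N=\langle\dot SDw,Dw\rangle-2\|r\|^2+2\re\langle f,r\rangle
 \le\langle\dot SDw,Dw\rangle+\tfrac12\|f\|^2 .
\]
This gives the first estimate. The other two follow from
$\frac d{dt}\log\|w\|=1-N+\re\langle f,w\rangle/\|w\|^2$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $F$ be a $U$-valued holomorphic function on $\{|\nu|<2\varrho\}$ with
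$\|F\|\le c$. If $\|F(\varrho e^{2\pi\ii l/n})\|\le\epsilon$ for $0\le l<n$,
then $\|F(\nu)\|\le n\epsilon+6c\,2^{-n}$ for $|\nu|\le\varrho$.
\end{lemma}

\begin{proof}
Write $F(\nu)=\sum_aF_a(\nu/\varrho)^a$, so that $\|F_a\|\le c2^{-a}$. The
discrete Fourier transform gives $\|\sum_{l\ge0}F_{a+ln}\|\le\epsilon$ for
$0\le a<n$. Hence $\|F_a\|\le\epsilon+2c\,2^{-a-n}$ for these $a$. Now sum over
$a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We normalize $\|z(t_k)\|=1$. All estimates below hold for $k$ large, uniformly
in $z$ and in the parameters $\zeta$ and $j$ introduced in Step~2. Consider
\[
 \cA_j(\tau)=b(\tau)(A_0^*-D^*RD)+(1-b(\tau))\bigl(\alpha_j(\tau)K-L\bigr).
\]
This operator does not depend on $j$ for $0<\re\tau<\ell'$. For $0<\tau\le d$
it is the operator in \eqref{eq:z} at time $t_k+\tau$.

By \eqref{eq:b}, the operator $bR+(1-b)I$ lies within $M/k$ of a convex
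combination of $R$ and $I$. Also $A_0^*\in\cL(V,X_1)$. Hence $\cA_j$ satisfies
\eqref{eq:coercive} with
\begin{equation}\label{eq:near}
 |\vartheta|\le\pi/4,\qquad\gamma=1/M,\qquad\mu=Mq^2\omega .
\end{equation}
For $|\tau|\ge\ell$ we have more. There \eqref{eq:b} and \eqref{eq:alpha} give
\begin{equation}\label{eq:E}
 \cA_j=\alpha_jK-L+E,\qquad\|E(\tau)\|_{\cL(V,V^*)}\le\omega^{-20}.
\end{equation}
So, for $|\tau|\ge\ell$, condition \eqref{eq:coercive} also holds with
\begin{equation}\label{eq:far}
 |\vartheta|\le\vartheta_0:=\pi/2-\omega^{-3},\qquad\gamma=\omega^{-4},\qquad
 \mu=1+|\alpha_j|\,\|K\| .
\end{equation}

\smallskip
\emph{Step 1: the vector $v$.} Let
$\Sigma_0=\{|\arg\tau|<\pi/4,\ \re\tau<\ell'\}$. Lemma~\ref{lem:hol} gives a
holomorphic solution $w$ of $w'=\cA_jw$ on $\Sigma_0$ with initial value
$z(t_k)$ at $0$. It does not depend on $j$, and $w(\tau)=z(t_k+\tau)$ for
$0\le\tau\le d$. We set
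\[
 v:=w(\ell).
\]
Apply Lemma~\ref{lem:N} on $[0,\ell]$ with $\theta=b$ and $\mu=q^2\omega\|K\|$.
Since $\int|b'|\le1$ and $\mu^2\ell\le\omega^2$, the quotient of $w$ stays below
$M\omega^2$ as long as $w\ne0$. The lower bound in the lemma then shows that
$w$ does not vanish, and that
\begin{equation}\label{eq:vlower}
 \|v\|\ge\exp(-M\omega^2\ell)=\exp(-M\omega^{1/4}),\qquad
 \|v\|_V\le M\omega\|v\| .
\end{equation}
By \eqref{eq:energy} and \eqref{eq:near}, $\|w\|\le M$ on $[0,\ell]$ and
$\int_0^\ell\|w\|_V^2\le M$. Integrating the equation gives
$\|v-z(t_k)\|_{V^*}\le M(\ell^{1/2}+\eta)$. This proves \eqref{eq:key1}.

\smallskip
\emph{Step 2: continuation through a gap.} Fix $\zeta$ with $\re\zeta=\beta$
and $|\zeta|\le q\omega$. Fix $1\le j\le m$ with $|\nu_j|\le2|\zeta|$. Put
$r_0=\delta/4$ and $r_1=2k^6/|\zeta|$, and define
\begin{align*}
 \Sigma_1&=\{p_j-\delta/2+\sigma:0<|\sigma|<\delta,\ |\arg\sigma|<\pi/4\},\\
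 \Sigma_2&=\{p_j+\sigma:0<|\sigma|<r_1,\ |\arg\sigma|<\vartheta_0\}.
\end{align*}
The sector $\Sigma_1$ contains the disc of radius $\delta/3$ about $p_j$ and is
contained in the disc of radius $\delta$. Lemma~\ref{lem:hol} continues $w$
first to $\Sigma_1$, by \eqref{eq:near}, and then to $\Sigma_2$, by
\eqref{eq:far}. The overlaps $\Sigma_0\cap\Sigma_1$ and $\Sigma_1\cap\Sigma_2$
are convex. The continuations agree there, because by uniqueness they agree on
a horizontal segment. Moreover $\Sigma_0\cap\Sigma_2=\emptyset$. So $w$ and the
integrated output
\[
 Y(\tau)=C\int_0^\tau w
\]
are holomorphic on $\Sigma_0\cup\Sigma_1\cup\Sigma_2$.

Let $\Gamma$ be the path formed by $\Gamma_1=[\ell,p_j]$ and
$\Gamma_2=\{p_j+s/\zeta:0\le s\le k^6\}$. Both directions are allowed in
\eqref{eq:far}, since their cosines are at least $\omega^{-3}/\ell$ and
$\beta/(q\omega)$, respectively. On $\Gamma_1$, estimate \eqref{eq:energy} gives
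$\|w\|\le M\|v\|$. Along a segment of length $s/|\zeta|$ that leaves $p_j$ into
$\Sigma_2$, estimate \eqref{eq:alpha} gives
\begin{equation}\label{eq:growth}
 \int\mu\,|d\tau|\le(1+2\|K\|)s+1 .
\end{equation}

\smallskip
\emph{Step 3: $Y$ is small on $\Gamma$.} We claim that
\begin{equation}\label{eq:Ysmall}
 \|Y\|\le\omega^{-20}\|v\|\qquad\text{on }\Gamma .
\end{equation}
By \eqref{eq:energy} and \eqref{eq:near}, $\|Y\|\le M$ on
$\Sigma_0\cup\Sigma_1$. By hypothesis, $\|Y\|\le\exp(-\omega^{9/5})$ on
$[d/2,d]$. Let $H$ be the harmonic measure of this interval in
$(\Sigma_0\cup\Sigma_1)\setminus[d/2,d]$. As $\log\|Y\|$ is subharmonic, the
two-constants theorem \cite{Ransford} yields
\begin{equation}\label{eq:two}
 \|Y\|\le M\exp(-\omega^{9/5}H).
\end{equation}
By scaling and monotonicity in the domain, $H(2d)\ge1/M$. Consider the disc
$\Delta=\{|\tau-p_j|\le r_0\}$ and the points
$c_\tau=\ell'-\ell/4+\ii\im\tau$ for $\tau\in\Gamma_1$. They are joined to $2d$
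by Harnack chains of at most $M\log q$ discs: follow the real axis to
$\ell'-\ell/4$, then move vertically, and then horizontally towards $p_j$. Thus
$H\ge q^{-M}$ on $\Delta$ and at each $c_\tau$.

If $\tau\in\Gamma_1\setminus\Delta$, then $\ell'-\re\tau\ge\omega^{-3}/q$.
Harnack's inequality in the disc of radius $\ell/4$ about $c_\tau$ gives
\[
 H(\tau)\ge\frac{2(\ell'-\re\tau)}\ell\,H(c_\tau)\ge q^{-M}\omega^{-5/4}.
\]
Since $\frac95-\frac54>\frac14$, the estimates \eqref{eq:two} and
\eqref{eq:vlower} prove \eqref{eq:Ysmall} on $\Gamma_1$. Since
$\frac95>\frac{16}9$, they also show that
\begin{equation}\label{eq:disc}
 \|Y\|\le\exp(-\omega^{16/9})\|v\|\qquad\text{on }\Delta .
\end{equation}

On $\Sigma_2$ we compare $Y$ with $\|v\|$ rather than with $\|z(t_k)\|$. From
\eqref{eq:energy}, \eqref{eq:far}, \eqref{eq:growth} and \eqref{eq:disc} we get
$\|Y\|\le e^{k^7}\|v\|$ on $\Sigma_2$. Let
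$\kappa=\pi/(2\vartheta_0)=1+O(\omega^{-3})$. With $\sigma=\tau-p_j$, the
function
\[
 H_2(\tau)=\re\Bigl[\Bigl(\frac{r_0}\sigma\Bigr)^\kappa
 -\Bigl(\frac{r_0\sigma}{r_1^2}\Bigr)^\kappa\Bigr]
 =\Bigl(\frac{r_0}{|\sigma|}\Bigr)^\kappa
 \Bigl(1-\frac{|\sigma|^{2\kappa}}{r_1^{2\kappa}}\Bigr)\cos(\kappa\arg\sigma)
\]
is harmonic on $\Sigma_2\setminus\Delta$. It is at most $1$ on the inner arc
and vanishes on the rest of the boundary. By the maximum principle,
\[
 \log(\|Y\|/\|v\|)\le k^7-\omega^{16/9}H_2\qquad\text{on }\Sigma_2\setminus\Delta .
\]
On $\Gamma_2\setminus\Delta$, the three factors of $H_2$ are at least
$r_0/(2|\sigma|)$, $\frac34$ and $1/|\zeta|$, respectively. As
$|\sigma\zeta|\le k^6$, we obtain $H_2\ge\delta/(16k^6)=\omega^{-7/4-o(1)}$
there. Since $\frac{16}9>\frac74$, this completes the proof of
\eqref{eq:Ysmall}.

\smallskip
\emph{Step 4: a Laplace transform along $\Gamma$.} For $|\nu|\le4|\zeta|$ and
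$x\in V$,
\[
 \re\bigl\langle(\zeta+\zeta^{-1}L-\zeta^{-1}\nu K)x,x\bigr\rangle
 \ge\|x\|^2+|\zeta|^{-2}\|Dx\|^2 .
\]
Hence $G(\nu):=\zeta(\zeta^2+L-\nu K)^{-1}$ exists and is holomorphic in $\nu$.
Its norm is at most $1$ in $\cL(X_1)$ and at most $|\zeta|^2$ in $\cL(V^*,V)$.
By \eqref{eq:laplace} we have $CG(\zeta)x=\widehat y_x(\zeta)$. The identity
$G(\nu)=G(\zeta)+(\nu/\zeta-1)G(\zeta)KG(\nu)$ then shows that
\begin{equation}\label{eq:CG}
 \|CG(\nu)\|_{\cL(X_1,U)}\le M\qquad(|\nu|\le4|\zeta|).
\end{equation}

Let $\cE(\tau)=\exp(-\zeta^2(\tau-\ell))$. On $\Gamma_1$ we have
$|\re(\zeta^2(\tau-\ell))|\le|\zeta|^2\omega^{-3}+2\beta|\zeta|\ell\le1$. On
$\Gamma_2$ it follows that $|\cE(p_j+s/\zeta)|\le e^{1-\beta s}$. Therefore
$\|\cE w\|\le M\|v\|$ on $\Gamma_1$ and, by \eqref{eq:growth},
$\|\cE w\|\le Me^{-s}\|v\|$ on $\Gamma_2$. Applying \eqref{eq:energy} to
$\Gamma_1$ and to each unit interval in $s$, we also get
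$\int_\Gamma\|\cE w\|_V|d\tau|\le M\omega^2\|v\|$.

Put $J=\int_\Gamma\cE w\,d\tau\in V$. We integrate $(\cE w)'$ along $\Gamma$
and use \eqref{eq:E}. This gives
\[
 (\zeta^2+L-\nu_jK)J=v+f_1+f_2,
\]
where
\[
 f_1=-(\cE w)(p_j+k^6/\zeta)+\int_\Gamma(\alpha_j-\nu_j)\cE Kw\,d\tau,\qquad
 f_2=\int_\Gamma\cE Ew\,d\tau .
\]
By \eqref{eq:alpha}, and because $\Gamma_1$ has length at most $\ell$, we have
$\|f_1\|\le M\eta\|v\|$. Also $\|f_2\|_{V^*}\le M\omega^{-18}\|v\|$. Next,
$CJ=\int_\Gamma\cE Y'\,d\tau$, so an integration by parts and \eqref{eq:Ysmall}
give $\|CJ\|\le M|\zeta|^2\omega^{-20}\|v\|$. Since
$CG(\nu_j)v=\zeta CJ-CG(\nu_j)(f_1+f_2)$, we conclude that
\begin{equation}\label{eq:samples}
 \|CG(\nu_j)v\|\le M\eta\|v\|\qquad\text{whenever }|\nu_j|\le2|\zeta| .
\end{equation}

\smallskip
\emph{Step 5: interpolation.} The vector $v$ is the same for all $j$ and
$\zeta$. Choose $\varrho=2^a$ with $|\zeta|\le\varrho<2|\zeta|$. By
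\eqref{eq:nodes}, estimate \eqref{eq:samples} holds at $k^6$ equidistant points
of the circle $|\nu|=\varrho$. Lemma~\ref{lem:interp} and \eqref{eq:CG} now
yield
\[
 \|\widehat y_v(\zeta)\|=\|CG(\zeta)v\|
 \le M\bigl(k^6q^2\omega^{-3/4}+2^{-k^6}\bigr)\|v\|\le\omega^{-2/3}\|v\| .
\]
This is \eqref{eq:key2}.
\end{proof}

\end{document}
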